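# A short proof of fast submodular maximization over a matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Badanidiyuru and Vondrák showed that a nonnegative monotone submodular function can be maximized over a matroid of rank $r$ on $n$ elements, to within a factor of $1-1/e-\epsilon$ in expectation, with $O(rn\epsilon^{-4}\log^2 n)$ value queries. We give a short, self-contained proof of this theorem, with the slightly better bound $O(rn\epsilon^{-3}\log n\log\frac n\epsilon)$.

The algorithm repeats one step. It deletes a random element of the current base and inserts the replacement whose sampled marginal values have the largest trimmed mean. The analysis is one inequality for the potential of Filmus and Ward, summed over the steps. It needs no fractional solution, rounding, thresholds or continuous-time process. The only outside results it uses are Hall's theorem and Hoeffding's inequality.

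## 1 Introduction

Maximizing a monotone submodular function over a matroid is a common generalization of maximum coverage and of welfare maximization with submodular bidders. The greedy algorithm achieves a factor of $1/2$ [8]. The continuous greedy algorithm, followed by rounding, achieves $1-1/e$ [5], and no better constant is possible with polynomially many value queries [14].

Badanidiyuru and Vondrák [1, Theorem 1.3] reduced the cost of a $(1-1/e-\epsilon)$-approximation to $O(rn\epsilon^{-4}\log^2 n)$ value queries. They run continuous greedy with large steps, compute each step by a decreasing-threshold procedure, and finish with swap rounding [6]. Later work has found faster algorithms and simpler ones, but the two improvements have tended to come separately.

- The faster algorithm of Buchbinder, Feldman and Schwartz [4] builds on the same components. Terao [15] reaches a nearly linear number of queries by a local search on a lifted matroid, with decreasing thresholds and a rule that protects elements from deletion.
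- The local search of Filmus and Ward [7] needs no rounding, but its query bound has a higher power of $r$. The deterministic version of Buchbinder and Feldman [3] depends exponentially on $1/\epsilon$.
- The simplest route to $1-1/e$ that we know is the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [10], together with its variant by Fu, Qiao, Tao, Wan and Zhang [9]. These processes are defined through exact derivatives of the multilinear extension, so a query bound needs a further argument. The fast implementations in [10] use a preprocessing stage and apply to (generalized) partition matroids. The implementation for general matroids in [12, Theorem 1.3], which treats nonmonotone functions, has a query bound quadratic in $r$.

Our aim is a proof of the theorem of [1] that is short with everything included: the approximation ratio, the sampling error and the query count.

**Our result.** Throughout, $n\ge2$ is the size of the ground set, $r\ge1$ is the rank of the matroid, and $OPT$ is the largest value of an independent set.

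**THEOREM 1.1.** *Let $f:2^E\to\mathbb R_+$ be a monotone submodular function given by a value oracle, let $\mathcal M$ be a matroid on $E$ given by an independence oracle, and let $0<\epsilon<1$. There is a randomized algorithm that returns a base of expected value at least $(1-1/e-\epsilon)OPT$. Every run makes $O(rn\epsilon^{-3}\log n\log\frac n\epsilon)$ value queries and $O(rn\epsilon^{-1}\log n)$ independence queries.*

Since $\log\frac n\epsilon=O(\epsilon^{-1}\log n)$, both counts are $O(rn\epsilon^{-4}\log^2n)$. Thus Theorem 1.1 implies Theorem 1.3 of [1] for all $n$, $r$ and $\epsilon$. Claim 4.4 of [1] also records a finer count of independence queries, $O(n\epsilon^{-2}\log\frac n\epsilon+r^2/\epsilon)$. That count is not part of their theorem, and ours can exceed it.

| Source | Value queries | Components of the algorithm |
|---|---|---|
| [1] | $O(rn\epsilon^{-4}\log^2n)$ | continuous greedy, thresholds, sampling, swap rounding |
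| [3] | $\tilde O(rn\,2^{O(1/\epsilon)})$ | lifted matroid, search for an approximate local optimum |
| [15] | $n\cdot\mathrm{poly}(1/\epsilon,\log n)$ | lifted matroid, thresholds, protected elements, sampling |
| Here | $O(rn\epsilon^{-3}\log n\log\frac n\epsilon)$ | one repeated exchange step, sampling |

Figure 1: Some $(1-1/e-\epsilon)$-approximations for a general matroid.

**Our techniques.** The proof has three ingredients, each with an earlier source. Our contribution is to combine them so that the theorem follows from one inequality, Claim 3.2.

*Deleting at random.* We delete a uniformly random element and insert the best replacement. This is the exchange rule of Fu et al. [9], derived from that of [10], and these two papers are the closest to ours. The algorithm never has to estimate the cost of a deletion or test whether an exchange is an improvement.

*A fixed potential.* In [9, 10] the replacement is judged by a function that changes with a Poisson clock, and the analysis solves a differential inequality. We judge it by the fixed potential of Filmus and Ward [7], written as an integral as in [16]. All steps are then identical, and the analysis is a telescoping sum. As in [15], we return the best base visited.

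*Trimming the samples.* A useful marginal value is of order $OPT/r$, while a single sample can be as large as $OPT$. For this reason [1] takes a number of samples proportional to $r$, and uses thresholds to save a factor of $r$ elsewhere. We discard the largest few samples instead. The resulting estimate is rarely too high, whatever the range of the samples. It can be far too low, but we charge the loss for each optimal element to that element's share of $OPT$, and the shares add up to $OPT$. Hence $O(\epsilon^{-2}\log\frac n\epsilon)$ samples suffice. Trimmed means are classical (see [13]), and the one-sided version used here appears in work on submodular matching [17, Section 8.2.3].

**Organization.** Section 2 fixes notation and proves two general lemmas. Section 3 gives the algorithm and proves Theorem 1.1.

## 2 Preliminaries

**Submodular functions.** We write $S+j$ for $S\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $f_S(j)$ for $f(S+j)-f(S)$. The function $f$ is monotone and submodular exactly when, for every $j$, the marginal value $f_S(j)$ is nonnegative and nonincreasing in $S$.

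We assume $f(\emptyset)=0$. Subtracting $f(\emptyset)\ge0$ does not change the behavior of our algorithm, and an approximation ratio for $f-f(\emptyset)$ holds for $f$ too.

**The multilinear extension.** For $\mathbf x\in[0,1]^E$, let $F(\mathbf x)$ be the expected value of $f$ on a set that includes each $j$ independently with probability $x_j$. We use $F$ only in the analysis.

**Matroids.** The independent sets of a matroid are closed under taking subsets, and any independent set can be enlarged by an element of any larger one. The bases are the independent sets of size $r$. The following exchange property is due to Brualdi [2].

**LEMMA 2.1.** *Any two bases can be listed as $A=\{a_1,\dots,a_r\}$ and $O=\{o_1,\dots,o_r\}$ so that $A-a_i+o_i$ is a base for every $i$.*

*Proof.* Join $a\in A$ to $o\in O$ if $A-a+o$ is a base. By Hall's theorem, a perfect matching exists provided every $D\subseteq A$ has at least $|D|$ neighbors. Extend $A\setminus D$ to a base by adding $|D|$ elements of $O$, and let $o$ be any one of them. If $o\in A$, then $o\in D$ and $o$ is joined to itself. Otherwise, extend $(A\setminus D)+o$ to a base by elements of $A$. The result is $A-a+o$ for some $a\in D$. ∎

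**Trimmed means.** Let $0<\delta<1$, with $\delta m$ an integer. The *$\delta$-trimmed mean* of $m$ numbers is obtained by discarding the $\delta m$ largest, adding the rest, and dividing by $m$.

We use Hoeffding's inequality [11] in the following form: the number $N$ of successes in $m$ independent trials satisfies $\Pr[N\le\mathbf E[N]-\delta m]\le e^{-2\delta^2m}$.

**LEMMA 2.2.** *Let $X$ be a nonnegative random variable. The $\delta$-trimmed mean of $m$ independent samples of $X$ exceeds $\mathbf E[X]$ with probability at most $me^{-2\delta^2m}$.*

*Proof.* For $0<u<1$, let $q(u)=\min\{x:\Pr[X\le x]\ge u\}$. This quantile function is nonnegative and nondecreasing, and $\int_0^1q(u)\,du=\mathbf E[X]$.

For an integer $0\le k<(1-\delta)m$, the expected number of samples not exceeding $q(\delta+k/m)$ is at least $\delta m+k$. So, except with probability $e^{-2\delta^2m}$, there are more than $k$ such samples, which means that the $(k+1)$-st smallest sample is at most $q(\delta+k/m)$. When this holds for every $k$, the trimmed mean is at most
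$$\frac1m\sum_{k=0}^{(1-\delta)m-1}q\Big(\delta+\frac km\Big)\le\int_\delta^1q(u)\,du\le\mathbf E[X].$$
A union bound over $k$ finishes the proof. ∎

## 3 Matroid constraint

Let $\alpha=1-1/e$. The trimming fraction $\delta$, the number of samples $m$ and the number of steps $T$ are given by
$$\delta=\frac1{\lceil3/\epsilon\rceil},\qquad L=\Big\lceil\ln\frac n{\delta^3}\Big\rceil,\qquad m=\frac L{\delta^2},\qquad T=\Big\lceil\frac{r(1+\ln r)}\delta\Big\rceil.$$
Both $m$ and $\delta m$ are integers. Since $L\le e^L$,
$$nme^{-2\delta^2m}=n\delta^{-2}Le^{-2L}\le n\delta^{-2}e^{-L}\le\delta.\tag{1}$$

### 3.1 The potential

**Notation.** For $S\subseteq E$, the random subset $R(S)$ is generated in two stages. First draw $p\in[0,1]$ with density $e^{p-1}/\alpha$. Then keep each element of $S$ independently with probability $p$. The potential of $S$ is
$$\Phi(S)=\frac1\alpha\int_0^1e^{p-1}\,\frac{F(p\mathbf 1_S)}p\,dp.$$
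The next claim describes the gain from an insertion, the loss from a deletion, and the range of $\Phi$. These properties go back to [7].

**CLAIM 3.1.** *For every set $S$, element $j\notin S$ and base $A$:*

*(a)* $\ \Phi(S+j)-\Phi(S)=\mathbf E[f_{R(S)}(j)]$;

*(b)* $\ \sum_{a\in A}\big(\Phi(A)-\Phi(A-a)\big)=f(A)/\alpha-\mathbf E[f(R(A))]$;

*(c)* $\ 0\le\alpha\Phi(A)\le(1+\ln r)\,OPT$.

*Proof.* Conditioning on whether $j$ is kept shows that
$$\frac{F(p\mathbf 1_{S+j})-F(p\mathbf 1_S)}p=\mathbf E[f_{R(S)}(j)\mid p]=\frac{\partial F}{\partial x_j}(p\mathbf 1_{S+j}).\tag{2}$$
Averaging the first equality over $p$ gives (a).

Let $h(p)=F(p\mathbf 1_A)$. By the chain rule and (2), $h'(p)=\sum_{a\in A}\big(F(p\mathbf 1_A)-F(p\mathbf 1_{A-a})\big)/p$. Integrating by parts, with $h(0)=0$ and $h(1)=f(A)$, we find that the left side of (b) equals
$$\frac1\alpha\int_0^1e^{p-1}h'(p)\,dp=\frac{f(A)}\alpha-\frac1\alpha\int_0^1e^{p-1}h(p)\,dp=\frac{f(A)}\alpha-\mathbf E[f(R(A))].$$

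Given $p$, the set $R(A)$ is nonempty with probability at most $\min\{rp,1\}$, and its value is at most $OPT$. Hence $0\le\alpha\Phi(A)\le OPT\int_0^1\min\{r,1/p\}\,dp=(1+\ln r)\,OPT$. ∎

### 3.2 The procedure for one exchange

By Claim 3.1(a), the gain from an insertion can be estimated by sampling marginal values of $f$. The procedure does only this, and never evaluates $\Phi$ itself.

---

**Algorithm 1** Exchange

**Input:** A base $A$.
**Output:** A base $A'$.

1. Choose $a\in A$ uniformly at random, and let $S\leftarrow A-a$.
2. Let $C\leftarrow\{j\in E\setminus S: S+j\text{ is independent}\}$. (This set contains $a$.)
3. Draw independent copies $R_1,\dots,R_m$ of $R(S)$, each with its own $p$.
4. For each $j\in C$, let $w(j)$ be the $\delta$-trimmed mean of $f_{R_1}(j),\dots,f_{R_m}(j)$.
5. Choose $b\in C$ with the largest $w(b)$, and **return** $A'=S+b$.

---

The potential rises in expectation whenever the current base is noticeably worse than $\alpha\,OPT$.

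**CLAIM 3.2.** *For every base $A$, the output $A'$ of Algorithm 1 satisfies*
$$\mathbf E[\Phi(A')]-\Phi(A)\ge\frac1r\Big((1-2\delta)\,OPT-\frac{f(A)}\alpha\Big).$$

*Proof.* By monotonicity, some base $O$ has value $OPT$. List $A$ and $O$ as in Lemma 2.1. For $Q\subseteq E$, define
$$g_i(Q)=f_{Q\cup\{o_1,\dots,o_{i-1}\}}(o_i),\qquad c_i=g_i(\emptyset).$$
We think of $c_i$ as the share of $o_i$ in $OPT$. Marginal values are nonnegative and nonincreasing, so $g_i$ is nonincreasing and
$$0\le g_i(Q)\le\min\{c_i,\,f_Q(o_i)\}.\tag{3}$$
Summing over $i$ telescopes:
$$\sum_{i=1}^rc_i=OPT,\qquad\sum_{i=1}^rg_i(Q)=f(Q\cup O)-f(Q)\ge OPT-f(Q).\tag{4}$$

Condition on $a=a_i$, so that $S=A-a_i$ and $o_i\in C$. Let $Z=\frac1m\sum_{k=1}^mg_i(R_k)$. By (3), each sample $f_{R_k}(o_i)$ retained in $w(o_i)$ is at least $g_i(R_k)$, and each of the $\delta m$ discarded indices contributes at most $c_i/m$ to $Z$. Therefore
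$$w(b)\ge w(o_i)\ge Z-\delta c_i.$$

Let $\mathcal B$ be the event that $w(j)>\Phi(S+j)-\Phi(S)$ for some $j\in C$. By Claim 3.1(a), Lemma 2.2, a union bound over $C$ and (1), we have $\Pr[\mathcal B]\le\delta$. Outside $\mathcal B$, the gain $\Phi(A')-\Phi(S)$ is at least $w(b)$. On $\mathcal B$, the gain is still nonnegative, and $Z\le c_i$. In both cases,
$$\Phi(A')-\Phi(S)\ge Z-\delta c_i-c_i\mathbf 1_{\mathcal B}.$$
The set $R(S)$ is distributed as $R(A)-a_i$, so $\mathbf E[Z]\ge\mathbf E[g_i(R(A))]$. Taking expectations gives
$$\mathbf E[\Phi(A')\mid a=a_i]-\Phi(A-a_i)\ge\mathbf E[g_i(R(A))]-2\delta c_i.$$

Now average over $i$. By (4), the expected gain from the insertion is
$$\mathbf E[\Phi(A')-\Phi(A-a)]\ge\frac1r\Big((1-2\delta)\,OPT-\mathbf E[f(R(A))]\Big).$$
By Claim 3.1(b), the expected loss from the deletion is
$$\mathbf E[\Phi(A)-\Phi(A-a)]=\frac1r\Big(\frac{f(A)}\alpha-\mathbf E[f(R(A))]\Big).$$
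Subtracting the loss from the gain proves the claim. ∎

### 3.3 Final algorithm

---

**Algorithm 2** Repeated Exchange

**Input:** Oracles for $f$ and $\mathcal M$, and $\epsilon\in(0,1)$.
**Output:** A base of $\mathcal M$.

1. Let $A_0$ be any base.
2. For $t=1,\dots,T$, let $A_t\leftarrow\text{Exchange}(A_{t-1})$, with fresh randomness.
3. **Return** the base of largest value $f$ among $A_0,\dots,A_T$.

---

**CLAIM 3.3.** *The output of Algorithm 2 has expected value at least $(1-1/e-\epsilon)OPT$.*

*Proof.* Apply Claim 3.2 conditionally on $A_t$, take expectations and rearrange:
$$\mathbf E[f(A_t)]\ge\alpha(1-2\delta)\,OPT-\alpha r\,\mathbf E[\Phi(A_{t+1})-\Phi(A_t)].$$
Average over $t=0,\dots,T-1$. The potential terms telescope, and Claim 3.1(c) gives
$$\frac1T\sum_{t=0}^{T-1}\mathbf E[f(A_t)]\ge\Big(\alpha(1-2\delta)-\frac{r(1+\ln r)}T\Big)OPT\ge(\alpha-3\delta)\,OPT.$$
The best base visited is at least as good as the average, and $3\delta\le\epsilon$. ∎

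**CLAIM 3.4.** *Algorithm 2 makes $O(rn\epsilon^{-3}\log n\log\frac n\epsilon)$ value queries and $O(rn\epsilon^{-1}\log n)$ independence queries.*

*Proof.* One scan of $E$ finds $A_0$ with $n$ independence queries. Each exchange makes at most $n$ independence queries and $(n+1)m$ value queries. The final comparison makes $T+1$ value queries. It remains to substitute $T=O(r\epsilon^{-1}\log n)$ and $m=O(\epsilon^{-2}\log\frac n\epsilon)$. ∎

Claims 3.3 and 3.4 prove Theorem 1.1.
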